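# A short proof of the tradeoff between settling time and noise amplification for higher-order gradient flows on quadratic problems

Claude

*Autonomous unpublished manuscript*

***Abstract*— Samuelson, Mohammadi, and Jovanović bounded from below the product of settling time and steady-state variance for stable gradient flow dynamics of order $n$. Their setting is a strongly convex quadratic objective, constant parameters, a normalized time scale, and additive white noise. Their proof solves a Lyapunov equation by means of the Routh-Hurwitz table. In the same setting, we obtain the bound by applying the triangle inequality under Parseval's integral. This also raises the constant $1/(2n)$ to its best possible value, $\binom{2n-2}{n-1}2^{1-2n}$, and determines all cases of equality.**

***Index Terms*— Accelerated gradient flow, Convergence rate, Frequency response, Noise amplification, Quadratic optimization.**

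## I. Introduction

Momentum speeds up gradient methods, but it can also make them more sensitive to noise. For strongly convex quadratic problems with condition number $\kappa$, Mohammadi, Razaviyayn, and Jovanović [1] showed that the product of steady-state variance and settling time is at least of order $\kappa^2$. Their results cover two-step algorithms and second-order flows. For flows of order $n$ with a normalized time scale, Muehlebach and Jordan [2] found the optimal convergence rate $\kappa^{-1/n}$.

Samuelson, Mohammadi, and Jovanović [3] recovered this rate and extended the tradeoff to every order. Their main new result, [3, Theorem 3], bounds the product from below by $\sigma^2\kappa^2/(2n)$ for the mode of least curvature, where $\sigma^2$ is the noise intensity. It gives a corresponding bound for every other mode.

The proof in [3] is the only earlier one we know for general $n$. It reduces a matrix Lyapunov equation to $n$ scalar equations, whose form depends on the parity of $n$. It then solves these equations by the Routh recursion, bounds the solution through a chain of inequalities between entries of the Routh-Hurwitz table, and finally passes from coefficients to roots.

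We show that the variance need not be computed. It is an integral of the squared frequency response, and the response can be bounded one root at a time. The proof consists of the two displays (14) and (15) and an elementary integral. It treats all $n$ at once, makes no distinction between real and complex roots, and uses neither the Routh-Hurwitz table nor a stability criterion. It also yields the optimal constant, which decays as $n^{-1/2}$ rather than $n^{-1}$.

The frequency-domain formula for the variance is classical [4], and the extremal role of coincident poles is familiar from filter design. Hong and Hajimiri [5] show that coincident poles maximize the bandwidth of an all-pole system with real poles and a given sum of time constants. Sterling, Bugallo, and Tirer [6] discuss critically damped higher-order Langevin dynamics as low-pass filters. Our contribution is the direct proof of the tradeoff, together with its sharp constant. For completeness, we also prove the other two theorems of [3], using known arguments that are credited below.

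Section II describes the model. Section III states the results in the order and with the numbering of [3], and Section IV offers closing comments. The Appendix contains the proofs. The proof of the main result, Theorem 3, depends only on Section II.

## II. Motivation and background

To minimize $f\colon\mathbb R^d\to\mathbb R$, consider the dynamics of order $n\ge1$,

$$x^{(n)}+\sum_{k=0}^{n-1}\beta_kx^{(k)}+\alpha\nabla f\Big(\sum_{k=0}^{n-1}\gamma_kx^{(k)}\Big)=w. \tag{1}$$

The parameters are real constants. The input $w$ is zero-mean white noise with $\mathbb E[w(t)w(t')^T]=\sigma^2I\,\delta(t-t')$, where $\sigma>0$ and $\delta$ is the Dirac delta.

### A. Quadratic optimization problems

Throughout, $f(x)=\frac12x^TQx-q^Tx$, where the symmetric matrix $Q$ has eigenvalues $0<m=\lambda_1\le\dots\le\lambda_d=L$. We write $x^\star$ for the minimizer and set $\kappa:=L/m$. We adopt the normalization of [3].

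*Assumption 1:* $\beta_0=0$, $\gamma_0=1$, and $\alpha=1/L$.

The first two conditions make $x^\star$ an equilibrium of the noiseless system, and the third fixes the unit of time.

In an orthonormal eigenbasis of $Q$, the components $\hat z$ of $x-x^\star$ and $\hat w$ of $w$ associated with an eigenvalue $\lambda$ satisfy

$$F_\lambda(\mathrm d/\mathrm dt)\,\hat z=\hat w, \tag{2}$$

where

$$F_\lambda(s):=s^n+\sum_{k=0}^{n-1}(\beta_k+\gamma_k\alpha\lambda)s^k=\prod_{k=1}^n\big(s-\mu_k(\lambda)\big). \tag{3}$$

### B. Exponential stability

As in [3], the convergence rate is the stability margin

$$\rho:=\min_{\lambda\in[m,L]}\ \min_{1\le k\le n}\big(-\Re\,\mu_k(\lambda)\big).$$

The parameters are *stabilizing* if $\rho>0$, and the *settling time* is then $1/\rho$. Noiseless errors decay as $\mathrm e^{-\rho t}$ or faster, up to a polynomial factor when roots are repeated. All statements and proofs below remain valid if $[m,L]$ is replaced throughout by the spectrum of $Q$.

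For stabilizing parameters and $\lambda\in[m,L]$, the definition of $\rho$ and the identity $F_\lambda(0)=\alpha\lambda$ give

$$|\mu_k(\lambda)|\ge\rho,\qquad \prod_{k=1}^n|\mu_k(\lambda)|=\alpha\lambda. \tag{4}$$

### C. Variance amplification

For stabilizing parameters, let $\hat J(\lambda)$ be the steady-state variance of $\hat z$ in (2). Since the eigenbasis is orthonormal, the total variance amplification is

$$J:=\lim_{t\to\infty}\frac1t\int_0^t\mathbb E\|x(t')-x^\star\|^2\,\mathrm dt'=\sum_{i=1}^d\hat J(\lambda_i). \tag{5}$$

Up to a decaying transient, $\hat z$ is the convolution of $\hat w$ with the impulse response $h_\lambda$, whose Laplace transform is $1/F_\lambda$. Whiteness of $\hat w$ and Parseval's identity therefore give, with $\mathrm j=\sqrt{-1}$,

$$\hat J(\lambda)=\sigma^2\int_0^\infty h_\lambda(t)^2\,\mathrm dt=\frac{\sigma^2}{2\pi}\int_{-\infty}^{\infty}\frac{\mathrm d\omega}{|F_\lambda(\mathrm j\omega)|^2}. \tag{6}$$

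## III. Main results

We begin with the optimal rate, which appears as [2, Proposition 3.1] and [3, Theorem 1]. The proof we include is that of [2].

*Theorem 1:* Let $f$ be a strongly convex quadratic with condition number $\kappa$, and let Assumption 1 hold. The largest convergence rate of (1) is $\rho_\star:=\kappa^{-1/n}$. It is attained by

$$\gamma_k=\binom{n-1}{k}\rho_\star^{-k},\qquad \beta_k=\binom nk\rho_\star^{\,n-k}-\frac{\gamma_k}{\kappa},\qquad k=0,\dots,n-1. \tag{7}$$

The next statement is the exact formula [3, Theorem 2], from which the tradeoff was originally derived. Formulas of this kind are classical [4], [7]. We prove it for both parities of $n$ using the tridiagonal form of Schwarz [8] and the diagonal Lyapunov function of Parks [9].

*Theorem 2:* Let $f$ be a strongly convex quadratic, and let the parameters be stabilizing and satisfy Assumption 1. For $\lambda\in[m,L]$, let $r(\lambda)$ be the leading entry of row $n$ (the $s^1$ row) of the Routh-Hurwitz table of $F_\lambda$. Then

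$$\hat J(\lambda)=\frac{\sigma^2}{2\,\alpha\lambda\,r(\lambda)}.$$

Our proof of the tradeoff uses neither of these theorems. The constant it produces is

$$c_n:=\frac1{2\pi}\int_{-\infty}^\infty\frac{\mathrm du}{(1+u^2)^n}=\binom{2n-2}{n-1}2^{1-2n}. \tag{8}$$

Thus $c_1=1/2$, $c_2=1/4$, and $c_3=3/16$. By Stirling's formula, $c_n\sim1/(2\sqrt{\pi n})$.

*Theorem 3:* Let $f$ be a strongly convex quadratic with condition number $\kappa$, and let the parameters be stabilizing and satisfy Assumption 1. For every $n\ge1$ and $\lambda\in[m,L]$,

$$\frac{\hat J(\lambda)}{\rho}\ \ge\ \frac{c_n\,\sigma^2}{(\alpha\lambda)^2}\ \ge\ \frac{\sigma^2}{2n\,(\alpha\lambda)^2}. \tag{9}$$

In particular,

$$\hat J(m)/\rho\ \ge\ c_n\sigma^2\kappa^2\ \ge\ \sigma^2\kappa^2/(2n).$$

The first inequality in (9) is an equality if and only if $\lambda=m$ and $\rho=\kappa^{-1/n}$. The second is an equality if and only if $n\le2$.

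By Theorem 1, the constant $c_n$ is attained for every $n$ and $\kappa$. The parameters that minimize $\hat J(m)/\rho$ are exactly those that maximize the rate.

*Remark 1:* In [3], the inequality between the outer terms of (9) is stated as strict. Theorem 3 gives strictness except when $n\le2$, $\lambda=m$, and $\rho=\kappa^{-1/n}$ all hold, and in that case the strict inequality is false. For example, with $n=2$, the parameters (7) give $h_m(t)=t\,\mathrm e^{-\rho t}$, so that $\hat J(m)/\rho=\sigma^2/(4\rho^4)=\sigma^2\kappa^2/4$.

*Corollary 1:* Under the hypotheses of Theorem 3,

$$\frac J\rho\ \ge\ c_n\sigma^2\sum_{i=1}^d\frac1{(\alpha\lambda_i)^2}\ \ge\ c_n\sigma^2(\kappa^2+d-1), \tag{10}$$

and the first inequality is strict if $\kappa>1$.

To see this, sum (9) as in (5) and use $\alpha\lambda_1=1/\kappa$ and $\alpha\lambda_i\le1$. If $\kappa>1$, the bound for $\lambda_d=L$ is strict.

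## IV. Concluding remarks

For quadratic problems under Assumption 1, the tradeoff has a simple cause. Each mode has static gain $1/(\alpha\lambda)$, whatever the parameters are. A convergence rate $\rho$ keeps every pole at distance at least $\rho$ from the origin. The mode therefore passes, at every frequency, at least as much noise as the all-pole filter with the same static gain and all $n$ poles at $-\rho$. Integrating this comparison over frequency gives the sharp bound.

## Appendix

### A. Proof of Theorem 1

*Proof:* For stabilizing parameters, (4) at $\lambda=m$ gives $\rho^n\le\alpha m=1/\kappa$.

The parameters (7) satisfy $\beta_0=0$ and $\gamma_0=1$. Since $\rho_\star^n=1/\kappa$, the binomial theorem gives

$$\sum_{k=0}^{n-1}\gamma_ks^k=\rho_\star^{1-n}(s+\rho_\star)^{n-1},\qquad s^n+\sum_{k=0}^{n-1}\beta_ks^k=s\,(s+\rho_\star)^{n-1}.$$

Hence

$$F_\lambda(s)=(s+\rho_\star)^{n-1}(s+\rho_\star\lambda/m), \tag{11}$$

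and the rate equals $\rho_\star$. ∎

### B. Proof of Theorem 2

*Proof:* We use Routh's criterion in the following form [10]. If all roots of a real monic polynomial of degree $n$ have negative real parts, then its table can be completed, and all $n+1$ entries of the first column are positive.

The rows of the table list the coefficients of polynomials $P_n,\dots,P_0$, where $P_k$ has degree $k$ and the parity of $k$. By the construction of the table, $P_n+P_{n-1}=F_\lambda$ and

$$\tau_k\,sP_k(s)=P_{k+1}(s)-P_{k-1}(s),\qquad k=1,\dots,n-1, \tag{12}$$

where $\tau_k>0$ is the ratio of the leading coefficients of $P_{k+1}$ and $P_k$. Setting $s=0$ shows that all the even polynomials have the same constant term, so $P_0=F_\lambda(0)=\alpha\lambda$. Since $P_1(s)=r(\lambda)s$, equation (12) also holds for $k=0$ with $P_{-1}:=0$ and $\tau_0:=r(\lambda)/(\alpha\lambda)$.

Put $y_k:=P_k(\mathrm d/\mathrm dt)\hat z$. The vector $y=(y_0,\dots,y_{n-1})^T$ is obtained from the state $(\hat z,\dots,\hat z^{(n-1)})^T$ by an invertible triangular transformation. By (12) and (2), we have $\tau_k\dot y_k=y_{k+1}-y_{k-1}$, with $y_{-1}=0$ and $y_n=\hat w-y_{n-1}$. Thus

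$$D\dot y=My+e\hat w,\qquad M+M^T=-2ee^T, \tag{13}$$

where $D=\operatorname{diag}(\tau_0,\dots,\tau_{n-1})$, $e=(0,\dots,0,1)^T$, and $M$ is tridiagonal. By stability, the steady-state covariance $Y$ of $y$ is the unique solution of

$$D^{-1}MY+YM^TD^{-1}=-\sigma^2D^{-1}ee^TD^{-1}.$$

By (13), this solution is $Y=(\sigma^2/2)D^{-1}$. Since $y_0=\alpha\lambda\hat z$, its first diagonal entry gives

$$(\alpha\lambda)^2\hat J(\lambda)=\frac{\sigma^2}{2\tau_0}=\frac{\sigma^2\alpha\lambda}{2r(\lambda)}.$$

∎

### C. Proof of Theorem 3

*Proof:* Since $F_\lambda$ has real coefficients, $|F_\lambda(\mathrm j\omega)|^2=|F_\lambda(\mathrm j\omega)F_\lambda(-\mathrm j\omega)|$ for real $\omega$. By (3), the triangle inequality, and (4),

$$|F_\lambda(\mathrm j\omega)|^2=\prod_{k=1}^n|\mu_k^2+\omega^2|\ \le\ \prod_{k=1}^n|\mu_k|^2\Big(1+\frac{\omega^2}{\rho^2}\Big)=(\alpha\lambda)^2\Big(1+\frac{\omega^2}{\rho^2}\Big)^n. \tag{14}$$

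Inserting this into (6) and substituting $\omega=\rho u$ gives

$$\hat J(\lambda)\ \ge\ \frac{\sigma^2\rho}{2\pi(\alpha\lambda)^2}\int_{-\infty}^\infty\frac{\mathrm du}{(1+u^2)^n}=\frac{c_n\sigma^2\rho}{(\alpha\lambda)^2}. \tag{15}$$

This is the first inequality in (9).

*The constant.* We have $c_1=1/2$, and integration by parts gives $c_n=2n(c_n-c_{n+1})$. Hence

$$c_n=\frac12\prod_{k=1}^{n-1}\Big(1-\frac1{2k}\Big)\ \ge\ \frac12\prod_{k=1}^{n-1}\Big(1-\frac1{k+1}\Big)=\frac1{2n},$$

with equality exactly when $n\le2$. The first product also gives the closed form in (8).

*Equality in (15).* Both sides of (14) are positive polynomials in $\omega$, so equality in (15) forces them to coincide. Their leading coefficients then give $\alpha\lambda=\rho^n$. By (4), we have $\rho^n\le\alpha m\le\alpha\lambda$, so $\lambda=m$ and $\rho=\kappa^{-1/n}$.

Conversely, if $\alpha\lambda=\rho^n$, then (4) forces $|\mu_k|=\rho$ for every $k$. Since $\Re\,\mu_k\le-\rho$, every root equals $-\rho$, and (14) is an identity. ∎
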